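# One Inner Product Suffices: A Short Proof that the Bayes Optimal Predictor Is Not Disqualified

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Rothblum and Yona, a classifier is *γ-disqualified* when some alternative reduces its imbalance between two groups at a sufficiently small cost in accuracy. Their central theorem fixes the scale of γ: under the squared loss, nothing 1-disqualifies the Bayes optimal predictor. We prove this theorem, for arbitrary distributions and with a slightly better constant, by a single application of the Cauchy–Schwarz inequality. The same argument determines the exact value of γ at which the Bayes optimal predictor becomes fair. We also give a condensed analysis of their reduction from fair risk minimization to the Pareto frontier.

## 1 Introduction

An accurate predictor need not treat two groups alike. Even the true conditional probability of a positive label can give the positive members of one group lower scores, on average, than those of another (Kleinberg et al., 2017). Removing such a gap costs accuracy, so one needs a rule for deciding when the cost justifies keeping the gap.

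Rothblum and Yona (2021) propose to decide this by comparison with other classifiers. A scaling function converts an increase in loss into an amount of imbalance, and a classifier is rejected if some alternative removes more imbalance than that amount. A parameter γ sets the exchange rate. Their Theorem 1 gives this parameter its meaning: with the squared loss and a square-root scaling, the Bayes optimal predictor survives every comparison at γ = 1. This theorem is our main subject.

**Estimating group by group.** The original proof expands the loss and the imbalance as sums over features, under two different measures for each group. It then connects the expansions by five inequalities. These split a square root between the groups, remove the group masses, pass to the positively labeled individuals, remove the base rates, and apply Jensen's inequality in each group.

**Using one inner product.** None of this decomposition is needed. Under the population distribution, imbalance is the inner product with one fixed random variable, and excess loss is a squared distance. The theorem is the Cauchy–Schwarz inequality for this inner product. In particular, the square root in the scaling function turns a squared distance into a distance, and its constant bounds the norm of the fixed random variable.

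### 1.1 Related work

**Disparity as a linear functional.** The linear representation of imbalance is known. Menon and Williamson (2018) relate such disparities to cost-sensitive risks, and Donini et al. (2018) express balance as an orthogonality constraint in a kernel space. The conditional expectation of our weight $w$ is exactly the weighting function for equality of opportunity in Zeng et al. (2024).

**The price of parity under the squared loss.** Calders et al. (2013) and Wei et al. (2023) solve least squares subject to equal group means, and the latter obtain a quadratic relation between loss and disparity. Bounding a difference of means by applying Cauchy–Schwarz to likelihood ratios is a classical device, due to Hammersley (1950) and Chapman and Robbins (1951). Our contribution is to use these standard ideas in place of the original argument, which is the only earlier proof of the theorem that we know of.

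### 1.2 Contributions

1. **A short proof of the main theorem.** Theorem 1 contains Rothblum and Yona's Theorem 1 at full strength. Its proof uses only conditional expectation and Cauchy–Schwarz, and is independent of the other results here.

2. **The exact threshold.** Theorem 2 computes the least γ for which the Bayes optimal predictor is fair. It follows that γ = 1 is the best value valid for all distributions.

3. **A condensed reduction.** As a secondary result, Theorem 3 derives the guarantee of their Theorem 4 from one rounding observation. For nonconvex benchmark classes it uses an additional frontier oracle, and we show that the original oracle alone is insufficient there.

**Organization.** Section 2 recalls the definitions. Section 3 states the results on scaling, Section 4 treats the reduction, and Section 5 records two extensions. The appendices contain the proofs, with the entire proof of the main theorem in Appendix A.

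## 2 Imbalance and disqualification

**Setup.** Let $(x,g,y)$ have an arbitrary joint distribution, with features $x$, group $g\in\{S,T\}$ and label $y\in\{0,1\}$. Write $\mathbf 1_S$ and $\mathbf 1_T$ for the group indicators, and put

$$\eta_C=\Pr[g=C,\ y=1]\quad (C\in\{S,T\}),\qquad \eta=\min\{\eta_S,\eta_T\}.$$

The definitions below require $\eta>0$. A classifier is a measurable function $h(x,g)\in[0,1]$. Its squared loss is $\ell(h)=\mathbb E[(h-y)^2]$, and the Bayes optimal predictor is $h^\star=\mathbb E[y\mid x,g]$.

**Measuring imbalance.** On a positive example, the expected 0/1 loss of $h$ is $1-h$. The amount by which this loss on the positive members of $S$ exceeds that on the positive members of $T$ is therefore

$$\mathrm{Imb}(h)=\mathbb E[h\mid y=1,\ g=T]-\mathbb E[h\mid y=1,\ g=S].$$

We call $h$ *balanced* if $\mathrm{Imb}(h)=0$.

**Definition** (Rothblum and Yona, 2021). Fix a scaling function $f_\gamma$, and name the groups so that $\mathrm{Imb}(h)\ge0$. Then $h'$ *γ-disqualifies* $h$ if

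$$\mathrm{Imb}(h)-\mathrm{Imb}(h')>f_\gamma\big(\max\{0,\ \ell(h')-\ell(h)\}\big).$$

The classifier $h$ is *γ-fair with respect to a class* $\mathcal H$ if no member of $\mathcal H$ γ-disqualifies it. It is *γ-fair* if this holds for the class of all classifiers.

Following their usage, we count balanced classifiers as fair. Theorem 1 is two-sided and does not depend on this convention.

## 3 Scaling for the squared loss

Rothblum and Yona's scaling function for the squared loss is

$$f_\gamma(a)=\sqrt{2\gamma a/\eta}. \tag{1}$$

### 3.1 Fairness at γ = 1

**Theorem 1.** *Every classifier $h$ satisfies*

$$\big(\mathrm{Imb}(h^\star)-\mathrm{Imb}(h)\big)^2\le\Big(\frac1{\eta_S}+\frac1{\eta_T}\Big)\big(\ell(h)-\ell(h^\star)\big). \tag{2}$$

*In particular, $h^\star$ is 1-fair for the scaling function (1).*

The proof is in Appendix A. The idea is that moving a distance $d$ from $h^\star$ in $L^2$ costs exactly $d^2$ in loss, while it changes a linear functional $\mathbb E[wh]$ by at most $d\,\|w\|_2$.

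*Remark.* The chain of inequalities printed in Appendix C.2 of Rothblum and Yona (2021) uses the smaller group mass times the smaller base rate in place of $\eta$. That product can be less than $\eta$, so the chain needs a small adjustment to reach the stated constant. Inequality (2) gives the stated constant directly, and improves it whenever $\eta_S\ne\eta_T$.

### 3.2 The exact threshold

Asking when Cauchy–Schwarz is tight identifies the cheapest way to reduce the imbalance. Two restrictions matter: a classifier cannot see the label, and it cannot raise a prediction that already equals 1.

**Theorem 2.** *Suppose that $\mathrm{Imb}(h^\star)>0$, and let*

$$v=h^\star\cdot\Big(\frac{\mathbf 1_T}{\eta_T}-\frac{\mathbf 1_S\,\mathbf 1[h^\star<1]}{\eta_S}\Big),\qquad \gamma^\star=\frac\eta2\,\mathbb E[v^2].$$

*For the scaling function (1), $h^\star$ is γ-fair if and only if $\gamma\ge\gamma^\star$.*

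The proof is in Appendix B. For example, suppose there are no features and the base rates satisfy $0<\beta_S<\beta_T<1$. Choose the group masses so that $\eta_S=\eta_T$. Then $\gamma^\star=(\beta_S+\beta_T)/2$, which can be arbitrarily close to 1. Thus no constant smaller than 2 would work in (1).

## 4 Fair risk minimization

In this section all quantities are computed on a fixed sample. The loss $\ell$ may be any convex function of $h$, such as the squared or expected 0/1 loss, and $f_\gamma$ may be any nonnegative nondecreasing function. Fix a loss slack $\alpha'\ge0$, and write $h'\succ_\alpha h$ when

$$\mathrm{Imb}(h)-\mathrm{Imb}(h')>\alpha+f_\gamma\big(\max\{0,\ \ell(h')-\ell(h)+\alpha'\}\big). \tag{3}$$

Using (3) in the definition of Section 2 gives Rothblum and Yona's approximate notion, which we call *$(\alpha,\gamma)$-fairness*.

Let $\Delta(\mathcal H)$ be the convex hull of a nonempty class $\mathcal H$. For a class $\mathcal C$, the oracle $\mathsf{PF}^{\mathcal C}(\tau)$ returns a most accurate member of $\mathcal C$ with imbalance at most $\tau$, together with its loss and imbalance. If no member meets the constraint, it reports this. The algorithm may choose which group is called $T$.

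**Theorem 3.** *Let $0<\varepsilon\le\alpha$ and $n=\lceil2/\varepsilon\rceil$. Using $O(n)$ queries to $\mathsf{PF}^{\mathcal H}$ and $\mathsf{PF}^{\Delta(\mathcal H)}$, and $O(n^2)$ tests of (3), one can find a classifier in $\Delta(\mathcal H)$ that is*

1. *$(\alpha,\gamma)$-fair with respect to $\mathcal H$, and*
2. *at least as accurate as every member of $\Delta(\mathcal H)$ that is $(\alpha-\varepsilon,\gamma)$-fair with respect to $\mathcal H$.*

The proof is in Appendix C. The grid search and the idea of rounding are Rothblum and Yona's. We merge their lemmas into one observation and add a step that keeps the direction of the imbalance fixed.

For convex $\mathcal H$ the two oracles coincide, and we recover their Theorem 4. They state that theorem for general $\mathcal H$ with $\mathsf{PF}^{\Delta(\mathcal H)}$ alone. An example in Appendix C shows that some further access to $\mathcal H$ is then necessary.

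## 5 Discussion

The proof in Appendix A uses only an upper bound on $\mathbb E[w^2]$ and a lower bound on the excess loss. Each holds in greater generality.

**Overlapping groups.** Rothblum and Yona also consider collections of intersecting groups. If $S$ and $T$ overlap, the same weight $w$ represents the imbalance, and

$$\mathbb E[w^2]=\frac1{\eta_S}+\frac1{\eta_T}-\frac{2\,\mathbb E[y\mathbf 1_S\mathbf 1_T]}{\eta_S\eta_T}.$$

The extra term is nonpositive, so (2) holds for every such pair.

**Convex benchmark classes.** Replace $h^\star$ by a minimizer of the squared loss over a convex class $\mathcal H$. For $h\in\mathcal H$, the cross term in (4) below is the right derivative of $\ell(h^\star+t(h-h^\star))$ at $t=0$, so it is nonnegative. This gives the standard projection inequality $\ell(h)-\ell(h^\star)\ge\mathbb E[(h-h^\star)^2]$, and (2) follows as before. Hence least squares over any convex class is 1-fair with respect to that class.

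## References

Calders, T., Karim, A., Kamiran, F., Ali, W., and Zhang, X. (2013). Controlling attribute effect in linear regression. *IEEE International Conference on Data Mining*, 71–80.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22, 581–586.

Donini, M., Oneto, L., Ben-David, S., Shawe-Taylor, J., and Pontil, M. (2018). Empirical risk minimization under fairness constraints. *NeurIPS*. arXiv:1802.08626.

Hammersley, J. M. (1950). On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12, 192–240.

Kleinberg, J., Mullainathan, S., and Raghavan, M. (2017). Inherent trade-offs in the fair determination of risk scores. *Innovations in Theoretical Computer Science*.

Menon, A. K. and Williamson, R. C. (2018). The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, PMLR 81.

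Rothblum, G. N. and Yona, G. (2021). Consider the alternatives: Navigating fairness-accuracy tradeoffs via disqualification. arXiv:2110.00813.

Wei, S., Liu, J., Li, B., and Zha, H. (2023). Mean parity fair regression in RKHS. *AISTATS*. arXiv:2302.10409.

Zeng, X., Jiang, K., Cheng, G., and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

## A Proof of Theorem 1

Let $w=y\,(\mathbf 1_T/\eta_T-\mathbf 1_S/\eta_S)$, so that $\mathrm{Imb}(h)=\mathbb E[wh]$ and $\mathbb E[w^2]=1/\eta_S+1/\eta_T$. Since $\mathbb E[h^\star-y\mid x,g]=0$,

$$\ell(h)-\ell(h^\star)=\mathbb E[(h-h^\star)^2]+2\,\mathbb E[(h-h^\star)(h^\star-y)]=\mathbb E[(h-h^\star)^2]. \tag{4}$$

Therefore (2) is the Cauchy–Schwarz inequality

$$\big(\mathbb E[w\,(h^\star-h)]\big)^2\le\mathbb E[w^2]\;\mathbb E[(h^\star-h)^2].$$

As $\mathbb E[w^2]\le2/\eta$, we get $|\mathrm{Imb}(h^\star)-\mathrm{Imb}(h)|\le f_1\big(\ell(h)-\ell(h^\star)\big)$. So no $h$ 1-disqualifies $h^\star$. ∎

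## B Proof of Theorem 2

Let $r=\mathbb E[w\mid x,g]=h^\star\cdot(\mathbf 1_T/\eta_T-\mathbf 1_S/\eta_S)$, so that $\mathrm{Imb}(h)=\mathbb E[rh]$. The functions $r$ and $v$ differ only where $g=S$ and $h^\star=1$. At such points $r<0=v$ and $h^\star-h\ge0$. By Cauchy–Schwarz and (4),

$$\mathrm{Imb}(h^\star)-\mathrm{Imb}(h)\le\mathbb E[v\,(h^\star-h)]\le f_{\gamma^\star}\big(\ell(h)-\ell(h^\star)\big).$$

Hence $h^\star$ is γ-fair for every $\gamma\ge\gamma^\star$.

For the converse, let $h_t$ be $h^\star-tv$ clipped to $[0,1]$, for $t>0$. We have $v=0$ where $h^\star=0$, and $v\ge0$ where $h^\star=1$. So at each point the clipping is inactive once $t$ is small enough. Also $|h^\star-h_t|\le t|v|$, and $v$ is bounded. Dominated convergence gives, as $t\downarrow0$,

$$\frac{\mathrm{Imb}(h^\star)-\mathrm{Imb}(h_t)}{t}\to\mathbb E[rv]=\mathbb E[v^2],\qquad \frac{\ell(h_t)-\ell(h^\star)}{t^2}\to\mathbb E[v^2].$$

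If $h^\star$ is γ-fair, it follows that $\mathbb E[v^2]\le\sqrt{2\gamma\,\mathbb E[v^2]/\eta}$. Since $\mathbb E[v\mathbf 1_T]=1$, we have $\mathbb E[v^2]>0$, and so $\gamma\ge\gamma^\star$. ∎

## C Proof of Theorem 3

**The algorithm.** The classifier $q=\mathsf{PF}^{\Delta(\mathcal H)}(1)$ minimizes the loss over $\Delta(\mathcal H)$. Name the groups so that $\mathrm{Imb}(q)\ge0$. Let $\delta=1/n\le\varepsilon/2$, and let $\tau$ range over the multiples of $\delta$ in $[-1,1]$, ignoring infeasible queries.

The *challengers* are the classifiers $\mathsf{PF}^{\mathcal H}(\tau)$. The *candidates* are $p_\tau=\mathsf{PF}^{\Delta(\mathcal H)}(\tau)$ for $\tau\ge0$. If a candidate has negative imbalance, replace it by the balanced point on the segment joining it to $q$. By convexity this does not increase its loss, and now $0\le\mathrm{Imb}(p_\tau)\le\tau$.

Keep a candidate $p$ if it is balanced or if no challenger $c$ satisfies $c\succ_{\alpha-\delta}p$. Output the most accurate candidate kept.

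**Some candidate is kept.** Take the least feasible grid point $\tau\ge0$. If $\tau=0$, then $p_\tau$ is balanced. Otherwise every challenger has imbalance greater than $\tau-\delta$, so it improves on the imbalance of $p_\tau$ by less than $\delta\le\alpha-\delta$.

**Rounding.** Replacing a classifier by the answer of its class's oracle, at the first grid point at or above its imbalance, does not increase its loss and increases its imbalance by at most $\delta$.

For part 1, let $p$ be an unbalanced candidate, and suppose $h'\succ_\alpha p$ for some $h'\in\mathcal H$. Rounding $h'$ gives a challenger $c\succ_{\alpha-\delta}p$, so $p$ is not kept.

For part 2, let $h\in\Delta(\mathcal H)$ be $(\alpha-\varepsilon,\gamma)$-fair with respect to $\mathcal H$. If $\mathrm{Imb}(h)\le0$, then $p_0$ is kept and $\ell(p_0)\le\ell(h)$. Otherwise round $h$ to a candidate $p$, so that $\ell(p)\le\ell(h)$. A challenger $c\succ_{\alpha-\delta}p$ would satisfy $c\succ_{\alpha-2\delta}h$, which contradicts the fairness of $h$ because $2\delta\le\varepsilon$. So $p$ is kept. ∎

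**The oracle for $\Delta(\mathcal H)$ alone is insufficient.** Take a sample with no features and four members of each group, of whom three are positive in $T$ and one is positive in $S$. Use the squared loss and the scaling (1), with $\gamma=\alpha=\alpha'=\varepsilon=1/16$. Then $f_\gamma(a)=\sqrt a$ and $\mathrm{Imb}(h^\star)=1/2$.

For the benchmark $\mathcal H=\{h^\star,0,1\}$, both constants are balanced and have excess loss $5/16$. Since $\sqrt{5/16}>1/2$, the unique loss minimizer $h^\star$ is fair even without slack, so it must be the output.

For the benchmark $\Delta(\mathcal H)$, the balanced constant $1/2$ has excess loss $1/16$. Since $1/2>1/16+\sqrt{1/8}$, it disqualifies $h^\star$, which therefore must not be the output.

The two benchmarks have the same convex hull, so an oracle for the hull cannot distinguish them.
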